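\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Fsf}{\mathsf{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{On Second Order Bounds for the Scalar Gaussian Broadcast Channel: A Short Proof by Angle Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the second order inner and outer bounds of Tuninetti, Sheldon, Smida and Devroye for the two-user scalar Gaussian broadcast channel. The setting is theirs: independent noises, a per-codeword power constraint, a fixed global error probability in $(0,1)$, and a large blocklength $n$. The inner bound is obtained with their codebook and a different decoder, which compares angles with thresholds. Wrong codewords are ruled out by a bound on spherical caps, and the tests on the transmitted codeword depend on only three scalar random variables per receiver. The achievability proof uses no output densities, no change of measure and no multivariate normal approximation. It treats all power splits together and gives an $O(\ln(n)/n)$ remainder that is uniform in the parameters of the inner bound. The outer bound follows from a standard argument, which is included in full.
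\end{abstract}

\section{Introduction}
\label{sec:intro}
A wireless downlink that carries control traffic must deliver short packets to several receivers under a deadline. The capacity region of the Gaussian broadcast channel (BC), attained by superposition coding~\cite{Cover,Bergmans}, does not account for the deadline. Second order bounds do: they keep the error probability fixed and quantify the rate that is lost at blocklength $n$. For the point-to-point Gaussian channel this loss was determined by Hayashi~\cite{Hayashi} and by Polyanskiy {\it et al.}~\cite{PPV}.

For the two-user Gaussian BC, Tuninetti {\it et al.}~\cite[Theorem 1]{TSSD} proved an inner bound, based on superposition coding with rate splitting, and an outer bound of cut-set type. Both have a remainder of order $\ln(n)/n$. {\it The purpose of this paper is to prove that theorem by elementary means.}

Most of the work in~\cite{TSSD} lies in the inner bound, whose proof adapts methods for the Gaussian multiple access channel (MAC) due to MolavianJazi and Laneman~\cite{ML} and to Scarlett and Tan~\cite{ST}. The decoders threshold information densities. Since spherical codebooks do not produce Gaussian outputs, two ratios of output densities must be bounded, which rests on Bessel function estimates in~\cite{ML}. A multivariate Berry--Esseen theorem is then applied. Its constant depends on the smallest eigenvalue of a dispersion matrix that becomes singular at the extreme power splits, so these need their own analysis. The outer bound in~\cite{TSSD} extends an argument of Mross {\it et al.}~\cite{MLJ}.

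Among later works, Wu {\it et al.}~\cite{Wu} allowed non-Gaussian noise, using independent spherical codebooks and mismatched information densities. For Gaussian noise their weak user has a larger dispersion than in~\cite{TSSD}. Tan~\cite{Tan} determined the exact second order region along the curved boundary of the capacity region, for unequal SNRs and to precision $o(1/\sqrt n)$. The advance there is a new converse, and the achievability part is described as largely following~\cite{ST}.

We take a geometric route with a long history in other settings. Shannon~\cite{Shannon} analyzed the point-to-point channel through the angle between codeword and output, splitting the noise into a Gaussian part along the codeword and a chi-square part orthogonal to it. Yang {\it et al.}~\cite{YDKP} used angle thresholds and the beta distribution for quasi-static fading, and Kowshik and Polyanskiy~\cite{KP} used distances to spans of codewords for the fading MAC. Linearizing a smooth function of a few noise statistics is the idea behind the central limit theorem for functions in~\cite{ML}. {\it We show that three angle tests attain the whole inner bound of~\cite{TSSD}.}

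\subsection{Contributions}
{\bf (1) Achievability.} We keep the codebook of~\cite{ST,TSSD} and change the decoders. A wrong codeword points in a uniformly random direction, so its chance of passing an angle test does not depend on the law of the channel output. For the transmitted codeword, Pythagoras' theorem leaves one non-Gaussian variable per receiver, and the scalar Berry--Esseen theorem suffices.
{\bf (2) Uniformity.} No covariance matrix is inverted. As a result, the constant in the remainder depends only on the SNRs and the error probability, and one argument covers all power splits.
{\bf (3) Converse.} We include the known converse argument, together with the point-to-point bound it needs, and claim no novelty for it. Both proofs carry over to per-user error requirements and to a fixed number of users with private messages.

\subsection{Notation}
We write $[k]=\{1,\ldots,k\}$ and $[x]^+=\max(x,0)$. Vectors are in bold font, and inequalities between them are componentwise. The Euclidean distance from $\bm y$ to a subspace $H$ is $d(\bm y;H)$, and we may list spanning vectors in place of $H$. The standard Gaussian distribution function is $\Phi$, and $\Qsf=1-\Phi$. We use $\Qsf^{-1}(0)=\infty$, $\ln 0=-\infty$ and $0\cdot\infty=0$. For $0\le x\le y$, let
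\begin{align*}
\Csf(x)&=\tfrac12\ln(1+x),\qquad
\Vsf(x,y)=\frac{x(2+y)}{2(1+x)(1+y)},\\
\Vsf(x)&=\Vsf(x,x),\\
\Vsf'(x,y)&=\Vsf(x)+\Vsf(y)-2\Vsf(x,y),\\
\kappa(n,x,\varepsilon)&=\Csf(x)-\sqrt{\Vsf(x)/n}\;\Qsf^{-1}(\varepsilon).
\end{align*}
Note that $\Vsf(x)\le 1/2$ and hence $\Vsf'(x,y)\le1$. Constants in $O(\cdot)$, and the meaning of ``large $n$,'' depend only on the SNRs and the target error probability.

The only limit theorem we use is the classical one of Berry and Esseen~\cite[Sec.~XVI.5]{Feller}: if $X_1,\ldots,X_k$ are i.i.d.\ with mean $0$ and variance $1$, then
\begin{align}
\sup_{t}\Big|\Pr\Big[\frac{X_1+\cdots+X_k}{\sqrt k}\le t\Big]-\Phi(t)\Big|
\le\frac{3\,\mathbb E|X_1|^3}{\sqrt k}.
\label{eq:BE}
\end{align}

\section{Problem Formulation}
\label{sec:model}
A real input $\bm X\in\mathbb R^n$ is observed by receiver $j\in[2]$ as $\bm X+\sigma_j\bm Z_j$. The noises $\bm Z_1,\bm Z_2$ are standard Gaussian vectors, independent of each other and of the input. With power budget $P$, the SNRs are $\gamma_j=P/\sigma_j^2>0$. We do not need to order them. Each receiver divides its observation by $\sigma_j$ and works with $\bm Y_j=\bm X/\sigma_j+\bm Z_j$.

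\begin{defn}[Code with Global Error]
The messages $W_0,W_1,W_2$ are independent and uniform on $[M_0],[M_1],[M_2]$. A code maps each message triple to a codeword of squared norm at most $nP$, and gives receiver $j$ a decoder that estimates $(W_0,W_j)$ from $\bm Y_j$. Its global error is the probability that at least one of the two estimates is wrong.
\hfill$\square$
\end{defn}

\begin{defn}[Second Order Capacity Region]
The region $\Ccal(n,\varepsilon)$ consists of the triples $(R_0,R_1,R_2)\in\mathbb R_+^3$ for which some code of length $n$ has $M_j\ge e^{nR_j}$ for $j=0,1,2$ and global error at most $\varepsilon$.
\hfill$\square$
\end{defn}

\section{Main Result}
\label{sec:main}
The following is~\cite[Theorem 1]{TSSD}, with the remainder written out. Section~\ref{sec:converse} proves the outer bound and Section~\ref{sec:ach} the inner bound.

\begin{thm}[Second Order Regions with Global Error]
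\label{thm:main}
Fix $\gamma_1,\gamma_2>0$ and $\varepsilon\in(0,1)$. There are constants $c>0$ and $n_0$, depending only on $(\gamma_1,\gamma_2,\varepsilon)$, such that for all $n\ge n_0$
\begin{align*}
\Rcal^{\rm(SUP)}(n,\varepsilon)\subseteq\Ccal(n,\varepsilon)\subseteq\Rcal^{\rm(CS)}(n,\varepsilon),
\end{align*}
where the two regions are defined as follows, with $\Delta_n=c\ln(n)/n$.

The {\bf superposition} region $\Rcal^{\rm(SUP)}(n,\varepsilon)$ is the set of triples in $\mathbb R_+^3$ that satisfy
\begin{subequations}
\label{eq:sup}
\begin{align}
(1-\beta)R_1&\le\big[\kappa(n,\alpha\gamma_1,\epsilon_{10})-\Delta_n\big]^+,\\
R_0+R_2+\beta R_1&\le\Big[\Csf\Big(\frac{(1-\alpha)\gamma_2}{1+\alpha\gamma_2}\Big)\notag\\
&\hspace{-1.2cm}-\sqrt{\Vsf'(\alpha\gamma_2,\gamma_2)/n}\;\Qsf^{-1}(\epsilon_2)-\Delta_n\Big]^+,\\
R_0+R_1+R_2&\le\big[\kappa(n,\gamma_1,\epsilon_{11})-\Delta_n\big]^+
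\end{align}
\end{subequations}
for some $(\alpha,\beta,\epsilon_{10},\epsilon_{11},\epsilon_2)\in[0,1]^5$ with
\begin{align}
(1-\epsilon_2)\,\Fsf(\epsilon_{10},\epsilon_{11};r)\ge1-\varepsilon,
\quad r=\sqrt{\frac{\alpha(2+\gamma_1)}{2+\alpha\gamma_1}}.
\label{eq:rel}
\end{align}
Here $\Fsf(\epsilon,\epsilon';r)=\Pr[N\le\Qsf^{-1}(\epsilon),\,N'\le\Qsf^{-1}(\epsilon')]$ for jointly Gaussian standard variables $N,N'$ with correlation $r$.

The {\bf cut-set} region $\Rcal^{\rm(CS)}(n,\varepsilon)$ is the set of triples in $\mathbb R_+^3$ that satisfy
\begin{subequations}
\label{eq:cs}
\begin{align}
R_0+R_j&\le\kappa(n,\gamma_j,\varepsilon)+\Delta_n,\quad j\in[2],\\
R_0+R_1+R_2&\le\kappa(n,\max(\gamma_1,\gamma_2),2\varepsilon)+\Delta_n,
\end{align}
\end{subequations}
the last constraint being void if $2\varepsilon\ge1$.
\end{thm}

\begin{rem}[On the Form of the Statement]
In~\cite{TSSD} the remainders are unspecified $O(\ln(n)/n)$ terms, and~\eqref{eq:rel} is split into two inequalities by an auxiliary parameter $\epsilon_1$. The positive parts in~\eqref{eq:sup} can only enlarge the region. They let it contain the single-layer schemes $(\alpha,\beta)=(0,1)$ and $(\alpha,\beta)=(1,0)$, which are analyzed separately in~\cite{TSSD}. Since $c$ and $n_0$ do not depend on the five parameters, these may vary arbitrarily with $n$.
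\hfill$\square$
\end{rem}

\begin{rem}[On Per-User Error]
\label{rem:peruser}
Suppose instead that receiver $j$ may err with a fixed probability $\varepsilon_j\in(0,1)$. The inner bound then holds with~\eqref{eq:rel} replaced by $\Fsf(\epsilon_{10},\epsilon_{11};r)\ge1-\varepsilon_1$ and $\epsilon_2\le\varepsilon_2$. The outer bound holds with $\varepsilon_j$ in place of $\varepsilon$ and $\varepsilon_1+\varepsilon_2$ in place of $2\varepsilon$. The constants now depend on $\varepsilon_1$ and $\varepsilon_2$. The proofs below cover this case too.
\hfill$\square$
\end{rem}

\begin{rem}[On What Is Simplified]
Lemmas~1--3 of~\cite{TSSD}, namely the change-of-measure bounds and the two density ratio bounds, are replaced by the cap bound in Lemma~\ref{lem:cap}. The multivariate Berry--Esseen theorem and the third moment estimates in~\cite[Lemma 4]{TSSD} are replaced by~\eqref{eq:BE} for a chi-square variable. The continuity step, for which~\cite{TSSD} refers to~\cite{ST}, is replaced by Lemma~\ref{lem:slack}. Each of our lemmas is proved in a few lines in the Appendix.
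\hfill$\square$
\end{rem}

\section{Converse Bound Proof}
\label{sec:converse}
We follow~\cite{MLJ,TSSD}. Take a code with global error at most $\varepsilon$, and let $e_j\le\varepsilon$ be the error probability of receiver $j$. Let $\mathcal S\subseteq[2]$ be nonempty with $|\mathcal S|\varepsilon<1$.

The receiver in $\mathcal S$ with the largest SNR can imitate each receiver $j\in\mathcal S$. It adds independent Gaussian noise to its own observation, to bring the noise variance up to $\sigma_j^2$, and applies decoder $j$. By the union bound it recovers $W_0$ and $(W_j)_{j\in\mathcal S}$ with error probability at most $\sum_{j\in\mathcal S}e_j\le|\mathcal S|\varepsilon$.

By averaging, we can fix the added noise and the messages of the users outside $\mathcal S$ without increasing this probability. What remains is a deterministic point-to-point code, so Lemma~\ref{lem:p2p} gives
\begin{align}
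R_0+\sum_{j\in\mathcal S}R_j\le\kappa\Big(n,\max_{j\in\mathcal S}\gamma_j,|\mathcal S|\varepsilon\Big)+O\Big(\frac{\ln n}{n}\Big).
\label{eq:conv}
\end{align}
The three choices of $\mathcal S$ give~\eqref{eq:cs}. For Remark~\ref{rem:peruser}, use $e_j\le\varepsilon_j$ instead.

\subsection{Extension to $K$ users}
The number of users played no role. For fixed $K$, the bound~\eqref{eq:conv} holds for every nonempty $\mathcal S\subseteq[K]$ with $|\mathcal S|\varepsilon<1$.

\section{Achievable Bound Proof}
\label{sec:ach}
Fix rates and parameters that satisfy~\eqref{eq:sup} and~\eqref{eq:rel}. The three constraints in~\eqref{eq:sup} have the form
\begin{align}
\rho_i\le\big[\mu_i-\nu_it_i/\sqrt n-\Delta_n\big]^+,\quad i\in[3],
\label{eq:short}
\end{align}
where $\rho_i$ is the $i$-th left-hand side and
\begin{align*}
\bm\mu&=\big(\Csf(\alpha\gamma_1),\ \Csf(\gamma_2)-\Csf(\alpha\gamma_2),\ \Csf(\gamma_1)\big),\\
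(\nu_1^2,\nu_2^2,\nu_3^2)&=\big(\Vsf(\alpha\gamma_1),\ \Vsf'(\alpha\gamma_2,\gamma_2),\ \Vsf(\gamma_1)\big),\\
\bm t&=\big(\Qsf^{-1}(\epsilon_{10}),\ \Qsf^{-1}(\epsilon_2),\ \Qsf^{-1}(\epsilon_{11})\big).
\end{align*}
Let $\bm N=(N_1,N_2,N_3)$ be a Gaussian vector with standard components, where $N_1,N_3$ have correlation $r$ and $N_2$ is independent of them. Then~\eqref{eq:rel} says that
\begin{align}
\Pr[\bm N\le\bm t]\ge1-\varepsilon.
\label{eq:relN}
\end{align}
In particular $t_i\ge\Qsf^{-1}(\varepsilon)$. As $0\le\nu_i\le1$, this gives $\rho_i=O(1)$. No $O(\cdot)$ term below depends on $c$, which is chosen at the end.

\paragraph{Rate Splitting}
Write $W_1=(W_{10},W_{11})$. Give $W_0,W_2,W_{10},W_{11}$ the sizes $\lceil e^{nR}\rceil$ with $R=R_0,\ R_2,\ \beta R_1,\ (1-\beta)R_1$, respectively. The cloud index $m\in[M_{\rm c}]$ stands for $(W_0,W_2,W_{10})$, and the satellite index $k\in[M_{\rm s}]$ stands for $W_{11}$. The numbers of competitors in our three tests will be
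\begin{align*}
J_1=M_{\rm s}-1,\quad J_2=M_{\rm c}-1,\quad J_3=(M_{\rm c}-1)M_{\rm s}.
\end{align*}
Since $\lceil x\rceil\le2x$ for $x\ge1$, we have $J_i\le16e^{n\rho_i}$. Also, $J_i=0$ if $\rho_i=0$.

\paragraph{Random Code Construction}
Draw the vectors $\bm u_m$ independently and uniformly from the unit sphere of $\mathbb R^n$. Given these, draw each $\bm v_{mk}$ independently and uniformly from the unit sphere of $\bm u_m^\perp$. The codeword for $(m,k)$ is $\sqrt{nP}\,\bm x_{mk}$, where
\begin{align*}
\bm x_{mk}=\sqrt{1-\alpha}\,\bm u_m+\sqrt\alpha\,\bm v_{mk}.
\end{align*}
This is a unit vector, so the power constraint holds. Its law is invariant under rotations, so it is uniform on the sphere.

\paragraph{Angle Decoders}
Define the scores
\begin{align*}
S_1(m,k)&=\ln\frac{d(\bm Y_1;\bm u_m)}{d(\bm Y_1;\bm u_m,\bm v_{mk})},\\
S_2(m)&=\ln\frac{\|\bm Y_2\|}{d(\bm Y_2;\bm u_m)},\qquad
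S_3(m,k)=\ln\frac{\|\bm Y_1\|}{d(\bm Y_1;\bm x_{mk})}.
\end{align*}
All the distances are almost surely positive. Each score is $-\ln\sin\theta$ for an angle $\theta$. For $S_1$ it is the angle between $\bm v_{mk}$ and the projection of $\bm Y_1$ on $\bm u_m^\perp$. Test $i$ is passed if
\begin{align*}
S_i\ge\tau_i:=\frac{\ln(\sqrt n\,J_i)}{n-3}.
\end{align*}
Receiver~2 outputs the unique $m$ that passes test~2. Receiver~1 outputs the unique $(m,k)$ that passes tests~1 and~3. If there is no unique candidate, the output is arbitrary.

If $J_i=0$, then $\tau_i=-\infty$ and test $i$ is always passed. Otherwise $0<\rho_i=O(1)$, so $\tau_i\le\rho_i+O(\ln(n)/n)$ and the positive part in~\eqref{eq:short} can be dropped. Hence
\begin{align}
\tau_i\le\mu_i-\frac{\nu_it_i}{\sqrt n}-\Delta_n+O\Big(\frac{\ln n}{n}\Big)
\quad\text{if }J_i\ge1.
\label{eq:tau}
\end{align}

\paragraph{Performance Analysis for Wrong Codewords}
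Suppose $(m,k)$ is sent. A {\it false alarm} is the event that
\begin{itemize}
\item some $(m,k')$ with $k'\ne k$ passes test~1, or
\item some $m'\ne m$ passes test~2, or
\item some $(m',k')$ with $m'\ne m$ passes test~3.
\end{itemize}
If there is no false alarm and the transmitted pair passes its tests, both receivers are correct.

For $m'\ne m$, the vectors $\bm u_{m'}$ and $\bm x_{m'k'}$ are each uniform on the sphere and independent of the outputs. Given $\bm u_m$, the vector $\bm v_{mk'}$ with $k'\ne k$ is uniform on the sphere of $\bm u_m^\perp$ and independent of the outputs. By Lemma~\ref{lem:cap}, in dimension $n$ or $n-1$, each of the $J_i$ competitors passes test $i$ with probability at most
\begin{align*}
e^{-(n-3)\tau_i}=1/(\sqrt n\,J_i).
\end{align*}
A false alarm therefore has probability at most $3/\sqrt n$, on average over codebooks and messages. We now {\it fix a codebook} for which this bound holds on average over messages.

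\paragraph{Performance Analysis for the Transmitted Codeword}
Fix any message and drop its indices from $\bm u,\bm v,\bm x$. Consider one receiver, with output $\bm Y=\sqrt{n\gamma}\,\bm x+\bm Z$. Let $\bm G$ be the projection of $\bm Z$ on the plane $\Pi$ spanned by $\bm u$ and $\bm v$, and let
\begin{align*}
T=\frac{\|\bm Z-\bm G\|^2-(n-2)}{\sqrt{2(n-2)}}.
\end{align*}
Then $\bm G$ is standard Gaussian in $\Pi$, and $T$ is an independent standardized chi-square variable with $n-2$ degrees of freedom. By~\eqref{eq:BE},
\begin{align}
\Pr[T\in I]=\Pr[\mathcal N(0,1)\in I]+O(1/\sqrt n),
\label{eq:T}
\end{align}
uniformly over intervals $I$. Call the noise {\it typical} if $|\langle\bm G,\bm u\rangle|$, $|\langle\bm G,\bm v\rangle|$ and $|T|$ are all at most $\sqrt{\ln n}$. By~\eqref{eq:T} and $\Qsf(\sqrt{\ln n})\le1/\sqrt n$, this fails with probability $O(1/\sqrt n)$.

Let $H$ be a subspace of $\Pi$. Let $\bm a$ and $\bm G'$ be the components of $\sqrt\gamma\,\bm x$ and $\bm G$ orthogonal to $H$, and put $p=\|\bm a\|^2\le\gamma$. For typical noise, Pythagoras' theorem and $\langle\bm a,\bm G'\rangle=\langle\bm a,\bm G\rangle$ give
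\begin{align*}
d(\bm Y;H)^2&=\|\sqrt n\,\bm a+\bm G'\|^2+\|\bm Z-\bm G\|^2\\
&=n(1+p)+2\sqrt n\,\langle\bm a,\bm G\rangle+\sqrt{2n}\,T+O(\ln n).
\end{align*}
Apply $\ln(1+w)=w+O(w^2)$ with $w=O(\sqrt{\ln(n)/n})$ to get
\begin{align}
\ln\frac{d(\bm Y;H)}{\sqrt n}&=\Csf(p)+\frac{L(\bm a)+T/\sqrt2}{\sqrt n}+O\Big(\frac{\ln n}{n}\Big),
\label{eq:key}\\
L(\bm a)&:=\frac{\langle\bm a,\bm G\rangle-pT/\sqrt2}{1+p}.\notag
\end{align}

Every score is a difference of two such expressions, in which the term $T/\sqrt2$ cancels. The relevant vectors are $\bm a=\sqrt\gamma\,\bm x$ for $H=\{\bm 0\}$, $\bm a=\sqrt{\alpha\gamma}\,\bm v$ for $H=\operatorname{span}(\bm u)$, and $\bm a=\bm0$ for $H=\operatorname{span}(\bm x)$ or $H=\Pi$. Write $A_j=L(\sqrt{\gamma_j}\,\bm x)$ and $B_j=L(\sqrt{\alpha\gamma_j}\,\bm v)$, computed with the noise of receiver $j$. When both noises are typical, the scores of the transmitted pair are
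\begin{align}
S_i&=\mu_i+\frac{\Lambda_i}{\sqrt n}+O\Big(\frac{\ln n}{n}\Big),
\label{eq:scores}\\
\bm\Lambda&:=(B_1,\ A_2-B_2,\ A_1).\notag
\end{align}

The vector $\bm\Lambda$ has mean zero, and its covariance comes from one identity. If $\langle\bm a,\bm a'\rangle=\|\bm a\|^2=p$ and $\|\bm a'\|^2=p'$, then
\begin{align}
\mathbb E[L(\bm a)L(\bm a')]=\frac{p+pp'/2}{(1+p)(1+p')}=\Vsf(p,p').
\label{eq:cov}
\end{align}
Thus $A_j$ and $B_j$ have variances $\Vsf(\gamma_j)$ and $\Vsf(\alpha\gamma_j)$, and covariance $\Vsf(\alpha\gamma_j,\gamma_j)$. The two receivers are independent, and $\Vsf(\alpha\gamma_1,\gamma_1)=r\nu_1\nu_3$. So $\bm\Lambda$ has the same covariance as $(\nu_iN_i)_{i\in[3]}$, for every $\alpha\in[0,1]$.

\paragraph{Probability of Correct Decoding}
Put $\delta=\ln(n)/\sqrt n$. Choose $c$ to be at least one plus the sum of the implied constants in~\eqref{eq:tau} and~\eqref{eq:scores}. The transmitted pair then passes all tests whenever both noises are typical and the event
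\begin{align*}
\mathcal E=\{-\Lambda_i\le\nu_it_i+\delta\ \text{ for all }i\in[3]\}
\end{align*}
occurs.

Let $T_j$ be the variable $T$ of receiver $j$. Each $\Lambda_i$ is affine in $T_j$. Given all the other variables, $\mathcal E$ is therefore the event that $T_j$ lies in an interval. By~\eqref{eq:T}, we may replace $T_1$ and then $T_2$ by independent standard Gaussians, changing $\Pr[\mathcal E]$ by $O(1/\sqrt n)$. After the replacement $-\bm\Lambda$ is Gaussian with unchanged mean and covariance, so it has the law of $(\nu_iN_i)_{i\in[3]}$.

Now use $\nu_i\le1$, and then Lemma~\ref{lem:slack} with~\eqref{eq:relN}:
\begin{align*}
\Pr[\mathcal E]&\ge\Pr[N_i\le t_i+\delta\ \text{ for all }i\in[3]]-O(1/\sqrt n)\\
&\ge1-\varepsilon+\eta\,\frac{\ln n}{\sqrt n}-O(1/\sqrt n),
\end{align*}
where $\eta>0$ depends only on $\varepsilon$. False alarms and atypical noise cost a further $O(1/\sqrt n)$. For large $n$ the term $\eta\ln(n)/\sqrt n$ exceeds all these losses, and the global error is at most $\varepsilon$. This completes the proof of Theorem~\ref{thm:main}.

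For Remark~\ref{rem:peruser}, apply this last step once to tests~1 and~3 and once to test~2. The codebook was chosen only to control false alarms, so it meets both requirements at once.

\subsection{Extension to $K$ users}
Consider a fixed number $K$ of receivers with independent noises and private messages only. The same proof gives the superposition region of~\cite{TSSD} for this case.

Take $\alpha_1,\ldots,\alpha_K\ge0$ with sum one, and put $p_{j,\ell}=\gamma_j(\alpha_1+\cdots+\alpha_\ell)$ for $0\le\ell\le K$. Let the $L_{j,\ell}$ be centered and jointly Gaussian, independent for different $j$, with $\mathbb E[L_{j,\ell}L_{j,\ell'}]=\Vsf(p_{j,\ell},p_{j,\ell'})$ for $\ell\le\ell'$. Suppose the reals $b_{j,\ell}$ satisfy
\begin{align*}
\Pr[L_{j,\ell}-L_{j,j-1}\le b_{j,\ell}\ \text{ for all }1\le j\le\ell\le K]\ge1-\varepsilon.
\end{align*}
Then global error $\varepsilon$ is attainable for $n\ge n_0$ whenever, for all $j\le\ell$,
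\begin{align*}
\sum_{k=j}^{\ell}R_k\le\Big[\Csf(p_{j,\ell})-\Csf(p_{j,j-1})-\frac{b_{j,\ell}}{\sqrt n}-\Delta_n\Big]^+.
\end{align*}
Here $c$ and $n_0$ depend only on $K$, $\varepsilon$ and the SNRs.

To see this, let $M_k=\lceil e^{nR_k}\rceil$. For $k=K,\ldots,1$ and each $(m_k,\ldots,m_K)$, draw a uniform unit vector $\bm u_k$ orthogonal to its ancestors $\bm u_{k+1},\ldots,\bm u_K$. Send $\sqrt{nP}\sum_k\sqrt{\alpha_k}\,\bm u_k$. Receiver $j$ looks for the unique $(m_j,\ldots,m_K)$ such that, for every $\ell\ge j$,
\begin{align*}
\ln\frac{d(\bm Y_j;\bm u_{\ell+1},\ldots,\bm u_K)}{d(\bm Y_j;\bm w_{j,\ell},\bm u_{\ell+1},\ldots,\bm u_K)}
\ge\frac{\ln(\sqrt n\,J_{j,\ell})}{n-K-1},
\end{align*}
where $\bm w_{j,\ell}=\sum_{k=j}^\ell\sqrt{\alpha_k}\,\bm u_k$ and $J_{j,\ell}=(M_\ell-1)\prod_{k=j}^{\ell-1}M_k$.

There are $J_{j,\ell}$ competitors whose largest wrong index is $\ell$. For each of them, given $\bm u_{\ell+1},\ldots,\bm u_K$, the direction of $\bm w_{j,\ell}$ is uniform in the orthogonal complement and independent of $\bm Y_j$. So Lemma~\ref{lem:cap} bounds the false alarm probability by $K^2/\sqrt n$. (If $\bm w_{j,\ell}=\bm0$, then $b_{j,\ell}\ge0$, which forces $J_{j,\ell}=0$.)

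For the transmitted codeword, \eqref{eq:key} holds with $\Pi=\operatorname{span}(\bm u_1,\ldots,\bm u_K)$ and $n-K$ degrees of freedom in $T$. The two subspaces in test $(j,\ell)$ give $p=p_{j,\ell}$ and $p=p_{j,j-1}$, and~\eqref{eq:cov} gives the stated covariances. Finally, replace $T_1,\ldots,T_K$ one at a time, and apply Lemma~\ref{lem:slack} to the standardized differences $L_{j,\ell}-L_{j,j-1}$ of positive variance.

\section{Conclusions}
We have reproved the second order bounds of Tuninetti {\it et al.} for the Gaussian BC with independent noises, with a remainder that is uniform in the parameters of the inner bound. With angle decoders, achievability reduces to a cap bound, the expansion~\eqref{eq:key}, and the normal approximation of one chi-square variable per receiver. We have not tried to optimize the coefficient of $\ln(n)/n$ or to tighten the outer bound; for a matching converse along the curved boundary, see~\cite{Tan}.

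\appendix

The first lemma is a standard estimate for spherical caps; compare~\cite{Shannon,YDKP}.

\begin{lem}[Spherical Caps]
\label{lem:cap}
Let $\bm w$ be uniform on the unit sphere of $\mathbb R^q$ with $q\ge3$, and let $\bm y\ne\bm0$ be fixed. For $\tau\ge0$,
\begin{align*}
\Pr\Big[\ln\frac{\|\bm y\|}{d(\bm y;\bm w)}\ge\tau\Big]\le e^{-(q-2)\tau}.
\end{align*}
\end{lem}

{\bf Proof of Lemma~\ref{lem:cap}.}
Take $\bm y$ along the first axis and $\bm w=\bm g/\|\bm g\|$ with $\bm g$ standard Gaussian. Put $U=g_1^2+g_2^2$ and $V=g_3^2+\cdots+g_q^2$. Then $d(\bm y;\bm w)^2/\|\bm y\|^2=1-w_1^2\ge V/(U+V)$. Since $U$ is exponential with mean $2$ and independent of $V$, the probability is at most
\begin{align*}
\Pr[U\ge(e^{2\tau}-1)V]=\mathbb E\big[e^{-(e^{2\tau}-1)V/2}\big]=e^{-(q-2)\tau}.
\end{align*}
\hfill$\blacksquare$

The second lemma also follows from the Gaussian isoperimetric inequality~\cite{Borell}, but a one-dimensional argument is enough.

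\begin{lem}[Relaxing the Thresholds]
\label{lem:slack}
For $\varepsilon\in(0,1)$ and $q\ge1$ there is $\eta>0$ with the following property. Let $\bm N\in\mathbb R^q$ be a Gaussian vector with standard components and any correlations, and let $\bm t\in(-\infty,\infty]^q$ satisfy $\Pr[\bm N\le\bm t]\ge1-\varepsilon$. Then for all $\delta\in[0,1]$,
\begin{align*}
\Pr[N_i\le t_i+\delta\ \text{ for all }i\in[q]]\ge1-\varepsilon+\eta\delta.
\end{align*}
\end{lem}

{\bf Proof of Lemma~\ref{lem:slack}.}
Let $b=\Qsf^{-1}(\varepsilon/(2q))$. If every $t_i\ge b$, the union bound makes the probability at least $1-\varepsilon/2$.

Otherwise, say $t_1<b$. Write $N_i=r_iN_1+N_i'$, with $|r_i|\le1$ and $\bm N'$ independent of $N_1$. Given $\bm N'$, the event $\{\bm N\le\bm t\}$ says that $N_1$ lies in a closed interval $I\subseteq(-\infty,b)$. If $I$ is nonempty with right endpoint $h$, the relaxed event contains $\{N_1\in I\cup(h,h+\delta]\}$. Since $\ln\Phi$ is concave, its slope on $(-\infty,b+1]$ is at least $\lambda=\Phi'(b+1)/\Phi(b+1)>0$. Hence
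\begin{align*}
\Phi(h+\delta)-\Phi(h)\ge\lambda\delta\,\Phi(h)\ge\lambda\delta\Pr[N_1\in I\mid\bm N'].
\end{align*}
Averaging over $\bm N'$, the relaxed event has probability at least $(1+\lambda\delta)(1-\varepsilon)$. Take $\eta=\min(\varepsilon/2,\lambda(1-\varepsilon))$.
\hfill$\blacksquare$

The last lemma is the point-to-point converse~\cite{Hayashi,PPV}. The proof is the usual one, combining Shannon's extra coordinate~\cite{Shannon} with a bound of Verd\'u--Han type~\cite{VH}.

\begin{lem}[Point-to-Point Converse]
\label{lem:p2p}
Fix $\gamma>0$ and $\varepsilon\in(0,1)$. Suppose $M$ codewords $\bm s_m\in\mathbb R^n$ with $\|\bm s_m\|^2\le n\gamma$ can be decoded in standard Gaussian noise with average error probability at most $\varepsilon$. Then $\ln M\le n\kappa(n,\gamma,\varepsilon)+O(\ln n)$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:p2p}.}
Append one coordinate, which the decoder ignores, so that $\|\bm s_m\|^2=q\gamma$ with $q=n+1$. Let $f_m$ and $g$ be the densities of $\mathcal N(\bm s_m,\bm I_q)$ and $\mathcal N(\bm0,(1+\gamma)\bm I_q)$. At the output $\bm s_m+\bm Z$, the value of $\ln(f_m/g)$ is
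\begin{align*}
\imath=q\Csf(\gamma)+\frac{2\langle\bm s_m,\bm Z\rangle+\gamma(q-\|\bm Z\|^2)}{2(1+\gamma)}.
\end{align*}
Rotating $\bm s_m$ to $(\sqrt\gamma,\ldots,\sqrt\gamma)$ shows that the law of $\imath$ does not depend on $m$. It is that of a sum of $q$ i.i.d.\ terms with mean $\Csf(\gamma)$, variance $\Vsf(\gamma)$ and finite third moment.

Let $D_m$ be the disjoint decoding sets and put $\lambda=\ln(M/\sqrt q)$. Splitting $D_m$ according to whether $f_m>e^\lambda g$, and then using~\eqref{eq:BE}, we get
\begin{align*}
1-\varepsilon&\le\Pr[\imath>\lambda]+\frac{e^\lambda}{M}\sum_m\int_{D_m}g\\
&\le\Qsf\bigg(\frac{\lambda-q\Csf(\gamma)}{\sqrt{q\Vsf(\gamma)}}\bigg)+O(1/\sqrt n).
\end{align*}
Since $\Qsf^{-1}$ is smooth near $1-\varepsilon$, this gives $\lambda\le q\Csf(\gamma)-\sqrt{q\Vsf(\gamma)}\,\Qsf^{-1}(\varepsilon)+O(1)$, and the claim follows.
\hfill$\blacksquare$

\end{document}
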